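# Short Proofs for Goodness-of-fit Tests Based on the Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cao & Lugosi (2005) test whether a density belongs to a given class by means of the $L_1$-distance from a kernel estimate to the class. Their theorem on the critical value and the power is derived here from two inclusions of events, with unchanged hypotheses and constants. This shortens the published proof, although the reasoning is standard. A more substantial simplification is obtained for the principal consequence of the theorem, the universal consistency of the minimum-distance test for totally bounded classes. This is proved from first principles, under a weaker condition on the smoothing factors, using no probabilistic tool beyond a variance bound, Markov's inequality and the law of large numbers.

*Key words:* goodness-of-fit test, kernel density estimator, minimum distance, universal consistency

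## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with a common density $f$ on $\mathbb R$. We wish to test $\mathcal H_0: f\in\mathcal F$ at level $\alpha\in(0,1)$, where $\mathcal F$ is a non-empty class of densities. Fix a kernel $K\ge0$ with $\int K=1$, put $K_h(x)=K(x/h)/h$, and write

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

The $L_1$ norm is denoted by $\|\cdot\|$, and the subscript in $\mathbb P_f$ and $\mathbb E_f$ indicates the density of the data. For a smoothing factor $h_n$, which may depend on the data, Cao & Lugosi (2005) set

$$T_n=\inf_{g\in\mathcal F}\|f_{n,h_n}-g\|,\qquad c_\alpha=\inf\Big\{c:\sup_{g\in\mathcal F}\mathbb P_g[T_n>c]\le\alpha\Big\},$$

and accept $\mathcal H_0$ when $T_n\le c_\alpha$. Their main result, theorem 1, bounds $c_\alpha$ and the probability of acceptance when $T_n$ is concentrated. They apply it to the minimum-distance smoothing factor to obtain a finite-sample bound (their corollary 2) and universal consistency (their corollary 3). We prove all three results without using any of their lemmas.

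The gain differs from one result to another. For theorem 1, our proof removes the two decompositions into a probability and an indicator, the free parameter, and the interchange of a supremum with an indicator. What remains, however, is the usual comparison of a null quantile with a mean under the alternative. It appears, with Chebyshev's inequality as the tail bound, in Kania *et al.* (2025, lemma 16); see also the two moments method of Kim *et al.* (2020). We have not found a proof of theorem 1 simpler than this standard argument, and we claim no new idea for it.

The real difficulty lies in passing from that conditional statement to consistency, and there our proof is the simplest we know. The original proof combines theorem 1 with McDiarmid's inequality, a maximal inequality, Devroye's embedding device, the $L_1$ consistency theorem for kernel estimates, and a version of that theorem which is uniform in the smoothing factor. Ours invokes none of these. Under the null hypothesis it is enough to examine one smoothing factor. Under the alternative the estimate need not be close to $f$ in $L_1$ at all: it only has to integrate finitely many continuous functions almost correctly.

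Separating hypotheses by finitely many bounded functions is a classical idea, for which we refer to Hoeffding & Wolfowitz (1958), Le Cam & Schwartz (1960), Dembo & Peres (1994) and Ermakov (2014, theorem 4.1). There it serves to construct consistent tests, whereas we use it to bound a given statistic. Our treatment of the null hypothesis uses the identity of Scheffé (1947) and the truncation and variance arguments familiar from the $L_1$ theory of density estimation (Devroye & Györfi, 1985; Devroye & Lugosi, 2000).

Section 2 contains the proof of the general theorem. The finite-sample bound is derived in section 3. Section 4, which depends on neither of these results, deals with consistency.

## 2. The general result

Throughout, $b_n=\sup_{g\in\mathcal F}\mathbb E_gT_n$. This is finite because $0\le T_n\le2$.

**Theorem 1** (Cao & Lugosi, 2005)

*Suppose that $\kappa_1,\kappa_2>0$ satisfy, for every density $f$ and every $\epsilon>0$,*

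$$\mathbb P_f[|T_n-\mathbb E_fT_n|>\epsilon]\le\kappa_1\mathrm e^{-\kappa_2n\epsilon^2},\tag{1}$$

*and put $\gamma_n=\sqrt{\log(\kappa_1/\alpha)/(\kappa_2n)}$. Then $c_\alpha\le b_n+\gamma_n$. Moreover, for any density $f$ and $\delta>0$ with $\mathbb E_fT_n>b_n+\gamma_n+\delta$,*

$$\mathbb P_f[\mathcal H_0\text{ is accepted}]\le\kappa_1\mathrm e^{-\kappa_2n\delta^2}.$$

The definition of $\gamma_n$ presupposes $\kappa_1\ge\alpha$. The case $\gamma_n=0$ is allowed, since (1) extends to $\epsilon=0$ on letting $\epsilon\downarrow0$.

*Proof.* For every $g\in\mathcal F$,

$$\mathbb P_g[T_n>b_n+\gamma_n]\le\mathbb P_g[T_n-\mathbb E_gT_n>\gamma_n]\le\kappa_1\mathrm e^{-\kappa_2n\gamma_n^2}=\alpha,$$

so $c_\alpha\le b_n+\gamma_n$. For $f$ as in the statement this gives $c_\alpha<\mathbb E_fT_n-\delta$, and hence

$$\mathbb P_f[T_n\le c_\alpha]\le\mathbb P_f[\mathbb E_fT_n-T_n>\delta]\le\kappa_1\mathrm e^{-\kappa_2n\delta^2}.\qquad\square$$

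*Remark.* The form of $T_n$ plays no part. Of (1), the proof uses only the upper tail at $\gamma_n$ for densities in $\mathcal F$, and the lower tail at $\delta$ for the alternative in question.

## 3. The minimum-distance test

From now on, $A_n\subset(0,\infty)$ is a non-empty deterministic set, and the smoothing factor is chosen in $A_n$ to minimize the distance to $\mathcal F$. Thus

$$T_n=\inf_{g\in\mathcal F}J_g,\qquad J_g=\inf_{h\in A_n}\|f_{n,h}-g\|.$$

The infima need not be attained. They are measurable, being infima of continuous functions of the data.

Let $N(\epsilon)$ be the least number of closed $L_1$ balls of radius $\epsilon$, centred at densities, that cover $\mathcal F$. The class is totally bounded if $N(\epsilon)<\infty$ for all $\epsilon>0$. Define

$$C_n=\inf_{\epsilon>0}\left(2\epsilon+\sqrt{\frac{2\log N(\epsilon)}n}\right),\qquad t_n=\sup_{g\in\mathcal F}\inf_{h\in A_n}\mathbb E_g\|f_{n,h}-g\|+\sqrt{\frac2n\log\frac2\alpha}.$$

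In this section we use the inequality of McDiarmid (1989) in the following form. If $Z$ is a function of $n$ independent variables which changes by at most $2/n$ when one of them is altered, then for $t\ge0$,

$$\max\big(\mathbb P[Z-\mathbb EZ\ge t],\ \mathbb P[\mathbb EZ-Z\ge t]\big)\le\mathrm e^{-nt^2/2}.\tag{2}$$

Its application to kernel estimates is due to Devroye (1991), and the first paragraph of the next proof follows Cao & Lugosi. In the second, a union bound replaces their estimate of an expected maximum. This also saves a factor 2 in their corollary 2.

**Corollary 1**

*Let $\mathcal F$ be totally bounded. Then $c_\alpha\le t_n$. If a density $f$ and a number $\delta>0$ satisfy $\inf_{g\in\mathcal F}\mathbb E_fJ_g>t_n+C_n+\delta$, then*

$$\mathbb P_f[\mathcal H_0\text{ is accepted}]\le\mathrm e^{-n\delta^2/2}.$$

*Proof.* Altering one observation moves each $f_{n,h}$ by at most $2/n$ in $L_1$, so (2) holds for $T_n$ and for every $J_g$. Theorem 1 therefore applies with $\kappa_1=2$ and $\kappa_2=1/2$. As $T_n\le\|f_{n,h}-g\|$ for all $h\in A_n$ and $g\in\mathcal F$, it gives $c_\alpha\le t_n$.

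Choose $\epsilon>0$ such that $\inf_{g\in\mathcal F}\mathbb E_fJ_g>t_n+2\epsilon+\lambda+\delta$, where $N=N(\epsilon)$ and $\lambda=\sqrt{2(\log N)/n}$. Let $g_1,\ldots,g_N$ be the centres of a minimal cover. Each ball meets $\mathcal F$, and $|J_g-J_{g'}|\le\|g-g'\|$, so $\mathbb E_fJ_{g_j}>t_n+\epsilon+\lambda+\delta$ for all $j$. Acceptance implies $J_{g_j}\le t_n+\epsilon$ for some $j$. By (2), this has probability at most $N\mathrm e^{-n(\lambda+\delta)^2/2}\le\mathrm e^{-n\delta^2/2}$. $\square$

## 4. Universal consistency

Corollary 3 of Cao & Lugosi assumes $\sup A_n\to0$ and $n\inf A_n\to\infty$. The following result needs no condition on $\inf A_n$. For example, it allows $A_n=(0,n^{-1/5}]$.

**Theorem 2**

*Let $\mathcal F$ be totally bounded, and suppose that $\sup A_n\to0$ and $n\sup A_n\to\infty$. For a density $f$, put $d=\inf_{g\in\mathcal F}\|f-g\|$. Then*

(i) *$c_\alpha\to0$ as $n\to\infty$;*

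(ii) *$\liminf_{n\to\infty}T_n\ge d$, $\mathbb P_f$-almost surely.*

*In particular, if $d>0$, then with probability one $\mathcal H_0$ is rejected for all sufficiently large $n$.*

Two elementary facts of integration theory enter the proof. First, $\|K_h*g-g\|\to0$ as $h\to0$ for every integrable $g$. Second, continuous functions of compact support are dense in $L_1(\mu)$ for every finite Borel measure $\mu$ on $\mathbb R$.

*Proof.* (i) Choose $s=s_n\in A_n$ with $s\to0$ and $ns\to\infty$. Put

$$r=(ns)^{1/4},\qquad L=\min(K,r),\qquad \ell(x)=\frac1n\sum_{i=1}^nL_s(x-X_i),$$

where $L_s(x)=L(x/s)/s$. Let the data have density $g\in\mathcal F$. As $g$ and $f_{n,s}$ are densities and $\ell\le f_{n,s}$,

$$\frac{T_n}2\le\frac{\|f_{n,s}-g\|}2=\int(g-f_{n,s})_+\le\int_{|x|>r}g+\int_{-r}^r|g-\ell|.$$

The mean of $\ell$ is $L_s*g$, which lies within $\|K-L\|$ of $K_s*g$ in $L_1$. Its integrated variance is at most $\int L^2/(ns)\le r/(ns)$. By the Cauchy–Schwarz inequality,

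$$\mathbb E_g\int_{-r}^r|\ell-L_s*g|\le\sqrt{2r\cdot\frac r{ns}}=\frac{\sqrt2}r.$$

Therefore

$$\frac{\mathbb E_gT_n}2\le\left(\int_{|x|>r}g+\|g-K_s*g\|\right)+\|K-L\|+\frac{\sqrt2}r.$$

The last two terms do not involve $g$, and they tend to zero because $r\to\infty$. The expression in parentheses tends to zero for each $g$. It is $3$-Lipschitz in $g$ for every $n$, so the convergence is uniform on the totally bounded class $\mathcal F$. Hence $b_n\to0$, and Markov's inequality gives $0\le c_\alpha\le b_n/\alpha\to0$.

(ii) Fix $\epsilon>0$, and choose $g_1,\ldots,g_M\in\mathcal F$ such that every member of $\mathcal F$ is within $\epsilon$ of one of them. For each $j$ there is a uniformly continuous $\varphi_j:\mathbb R\to[-1,1]$ with

$$\int\varphi_j(f-g_j)\ge\|f-g_j\|-\epsilon\ge d-\epsilon.$$

To obtain it, approximate $\operatorname{sign}(f-g_j)$ in $L_1(|f-g_j|\,\mathrm dx)$ by a continuous function of compact support, and truncate at $\pm1$.

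Let $\omega\le2$ be the largest of the moduli of continuity of $\varphi_1,\ldots,\varphi_M$. For every sample and every $j$,

$$\left|\int\varphi_jf_{n,h}-\frac1n\sum_{i=1}^n\varphi_j(X_i)\right|\le\int\omega(h|u|)K(u)\,\mathrm du.$$

By dominated convergence the right-hand side tends to zero with $h$. Once $n$ is large, it is thus at most $\epsilon$ for all $h\in A_n$, and then

$$
\begin{aligned}
T_n&\ge\min_{j\le M}\inf_{h\in A_n}\int\varphi_j(f_{n,h}-g_j)-\epsilon\\
&\ge\min_{j\le M}\left(\frac1n\sum_{i=1}^n\varphi_j(X_i)-\int\varphi_jg_j\right)-2\epsilon.
\end{aligned}\tag{3}
$$

The strong law of large numbers, applied to these $M$ averages, gives $\liminf T_n\ge d-3\epsilon$ almost surely. Letting $\epsilon\to0$ along a sequence completes the proof. $\square$

*Remark.* An exponential rate follows from (3). Take $0<\epsilon<d/4$. For large $n$ we have $c_\alpha\le\epsilon$, so acceptance forces one of the $M$ averages to fall at least $d-4\epsilon$ below its mean. By (2), this has probability at most $M\mathrm e^{-n(d-4\epsilon)^2/2}$. Consequently

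$$\limsup_{n\to\infty}\frac1n\log\mathbb P_f[\mathcal H_0\text{ is accepted}]\le-\frac{d^2}2.$$

*Remark.* Cao & Lugosi state consistency for $f\notin\mathcal F$, and their proof uses $d>0$. The two conditions agree when $\mathcal F$ is closed, and in general $d>0$ is necessary. Indeed, $\mathbb P_g[T_n>c_\alpha]\le\alpha$ for all $g\in\mathcal F$, by right continuity of distribution functions. Also, $|\mathbb P_f[B]-\mathbb P_g[B]|\le n\|f-g\|$ for any event $B$ determined by $n$ observations. If $d=0$, it follows that $\mathbb P_f[T_n>c_\alpha]\le\alpha$ for every $n$, which excludes consistency at $f$.

## References

Cao, R. & Lugosi, G. (2005). Goodness-of-fit tests based on the kernel density estimator. *Scand. J. Statist.* **32**, 599–616.

Dembo, A. & Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106–117.

Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric functional estimation and related topics* (ed. G. Roussas), 31–44. Kluwer, Dordrecht.

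Devroye, L. & Györfi, L. (1985). *Nonparametric density estimation: the $L_1$ view*. Wiley, New York.

Devroye, L. & Lugosi, G. (2000). *Combinatorial methods in density estimation*. Springer, New York.

Ermakov, M. (2014). On consistent hypothesis testing. arXiv:1403.6296.

Hoeffding, W. & Wolfowitz, J. (1958). Distinguishability of sets of distributions. *Ann. Math. Statist.* **29**, 700–718.

Kania, L., Wasserman, L. & Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Kim, I., Balakrishnan, S. & Wasserman, L. (2020). Minimax optimality of permutation tests. arXiv:2003.13208.

Le Cam, L. & Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31**, 140–150.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics 1989* (ed. J. Siemons), 148–188. Cambridge University Press, Cambridge.

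Scheffé, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* **18**, 434–438.
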